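# Concentration inequalities for polynomials of Ising models at all temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the concentration of a degree-$d$ polynomial of $N$ Ising spins without a high-temperature assumption. For contracting models, fluctuations of order $N^{d/2}$ were established by Gheissari, Lubetzky and Peres. Their tail bounds were later sharpened using log-Sobolev inequalities, which fail at phase coexistence. For every ferromagnet, in any external field, we bound the moments of a polynomial by those of the magnetization. In the plus phase on $\mathbb Z^D$, at every $\beta>\beta_c$, we show that a polynomial of the centered spins with bounded coefficients has variance $O(N^d)$, and we find its optimal tail bound. In that phase we also prove hypercontractive and Hanson–Wright inequalities with optimal exponents, and a multilevel inequality in every degree that is optimal up to a logarithmic factor.

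## 1. Introduction

Polynomials of independent signs satisfy strong concentration inequalities, and the Ising model is the standard test of how far these survive dependence. Given symmetric couplings $\{J_{ij}\}$ with $J_{ii}=0$ and fields $\{h_i\}$, it is the measure
$$\pi(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big),\qquad\sigma\in\Omega_N=\{\pm1\}^N .$$
It is ferromagnetic if all $J_{ij}\ge0$.

Suppose that $h=0$ and that Dobrushin's condition $\max_i\sum_j|J_{ij}|\le1-\alpha$ holds. Gheissari, Lubetzky and Peres [16] proved that a polynomial $f$ of degree $d$ with coefficients in $[-K,K]$ satisfies
$$\operatorname{Var}(f)\le CK^2N^d,\qquad \mathbb P\big(N^{-d/2}|f-\mathbb Ef|\ge Kr\big)\le CN^{d^2}e^{-r^{2/d}/C}.\tag{1.1}$$
See also [13]. Götze, Sambale and Sinulis [17] removed the prefactor $N^{d^2}$.

Adamczak, Kotowski, Polaczyk and Strzelecki [1] then obtained a multilevel bound. To state it, write $f$ in multilinear form and let $A_k=\mathbb E\nabla^kf(\sigma)$. For a $k$-tensor $A$, let $|A|_\infty$ and $|A|_2$ be its entrywise norms. For a partition $\mathcal I$ of $\{1,\dots,k\}$, let $\|A\|_{\mathcal I}$ be the supremum of $\langle A,\bigotimes_{I\in\mathcal I}x_I\rangle$ over Euclidean unit vectors $x_I\in(\mathbb R^N)^{\otimes I}$. We write $\|A\|_{\rm op}$ when $\mathcal I$ consists of singletons. Under Dobrushin's condition and with bounded fields, [1] gives
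$$\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-c\,\eta},\qquad\text{where }\ \eta=\eta_f(t)=\min_{1\le k\le d}\ \min_{\mathcal I}\Big(\frac t{\|A_k\|_{\mathcal I}}\Big)^{2/|\mathcal I|}.\tag{1.2}$$
The method extends to models with a dimension-free (modified) log-Sobolev inequality [2], such as the model on $\mathbb Z^D$ at $\beta<\beta_c$ [6].

For $d=1$, the bounds of [1, 17] give the magnetization Gaussian tails on the scale $\sqrt N$. This is false at the critical point, and also in the plus phase, where large deviations have surface order. In the plus phase at sufficiently low temperature, Chazottes, Collet, Külske and Redig [10] proved stretched-exponential concentration in terms of bounded differences, and Dousse and Féray [14] bounded joint cumulants by cluster expansion. For $d\ge2$, however, a bounded-differences inequality only reaches the scale $N^{d-1/2}$ in (1.1), whatever its exponent.

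Our first result makes no assumption on the temperature, the graph or the fields.

**Theorem 1.** *Let $\pi$ be a ferromagnetic Ising model with arbitrary fields. Let $M=\sum_i\sigma_i$, and let $M'$ be an independent copy of $M$. For every polynomial $f$ of degree $d$, multilinear or not, and every even $p\ge2$,*
$$\|f-\mathbb Ef\|_p\le3\sum_{k=1}^d|A_k|_\infty\,\|M-M'\|_{kp}^k.\tag{1.3}$$

For dimension-free bounds, and for couplings of both signs, we replace contraction by a hypothesis on two independent samples.

**Definition.** A *swap coupling* of a measure $\pi$ on $\Omega_N$ consists of independent samples $\sigma,\sigma'$ and a random partition $\mathcal C$ of $\{i:\sigma_i\ne\sigma_i'\}$ into *clusters*, such that, given $\mathcal C$, the law of $(\sigma,\sigma')$ is invariant under exchanging $\sigma$ and $\sigma'$ on any one cluster.

For $L\ge1$ and $0<\rho\le1$, we call $\pi$ *$(L,\rho)$-swappable* if the clusters of some swap coupling can be merged, in an arbitrary random way, into a family $\mathcal B$ of disjoint *blocks* with
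$$\mathbb E\exp\Big(\frac1L\sum_{B\in\mathcal B:\,B\cap S\ne\emptyset}|B|^\rho\Big)\le e^{|S|}\qquad\text{for every set of sites }S.\tag{1.4}$$

**Theorem 2.** *For every $L,\rho,d$ there is a constant $C$ such that, for every $(L,\rho)$-swappable $\pi$, every multilinear $f$ of degree $d$, and all $p\ge2$ and $t>0$,*
$$\|f-\mathbb Ef\|_p\le C\sum_{k=1}^d\big(\sqrt{pN}+p^{1/\rho}\big)^k|A_k|_\infty,\tag{1.5}$$
$$\|f-\mathbb Ef\|_p\le C\sum_{k=1}^dp^{k/(2\rho)}|A_k|_2,\tag{1.6}$$
$$\mathbb P(|f-\mathbb Ef|\ge t)\le C\exp\Big(-\frac{\eta^\rho}{C\log^d(e+\eta)}\Big).\tag{1.7}$$
*If $d=2$ and $\rho<1$, the logarithm in (1.7) can be omitted. Moreover, every Ising model with $\max_i\sum_j\tanh|J_{ij}|\le1-\alpha$ is $(8/\alpha^2,1)$-swappable, whatever its fields.*

The hypothesis also holds on the whole phase coexistence line.

**Theorem 3.** *Consider the plus phase of the nearest-neighbor model on $\mathbb Z^D$, $D\ge2$, at any $\beta>\beta_c$. Put $\rho=(D-1)/D$ and $\bar\sigma_i=\sigma_i-\mathbb E\sigma_i$. The law of the spins in any set $\Lambda$ of $N$ sites is $(L,\rho)$-swappable with $L=L(\beta,D)$. With $C=C(\beta,D,d)$, the following hold.*

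*(i) If $f$ is a polynomial of degree $d$ in $(\bar\sigma_i)_{i\in\Lambda}$ with coefficients in $[-K,K]$, then $\operatorname{Var}(f)\le CK^2N^d$, and for all $r>0$,*
$$\mathbb P\big(N^{-d/2}|f-\mathbb Ef|\ge Kr\big)\le C\exp\Big(-\frac1C\min\big\{r^{2/d},\,(r^{1/d}\sqrt N)^\rho\big\}\Big).\tag{1.8}$$

*(ii) Every polynomial $f$ of degree $d$ satisfies, for all $p\ge2$,*
$$\|f-\mathbb Ef\|_p\le Cp^{d/(2\rho)}\sqrt{\operatorname{Var}(f)}.\tag{1.9}$$

*(iii) If $A$ is symmetric with zero diagonal and $f=\langle\bar\sigma,A\bar\sigma\rangle$, then for all $t>0$,*
$$\mathbb P(|f-\mathbb Ef|\ge t)\le C\exp\Big(-\frac1C\min\Big\{\frac{t^2}{|A|_2^2},\frac t{\|A\|_{\rm op}}\Big\}^{\rho}\Big).\tag{1.10}$$

*If $\Lambda$ is a cube, $f=(\sum_{i\in\Lambda}\bar\sigma_i)^d/d!$ and $K=1$, then (1.8) can be reversed, with other constants, for all $1\le r\le N^{d/2}/C$. The exponent $\rho$ cannot be increased in (1.7), (1.9) or (1.10).*

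**Remark 1.1.** In the setting of (1.1), one has $|A_k|_\infty=O(KN^{(d-k)/2})$ by [16, Lemma 3.1]. Thus (1.5), together with the trivial bound $|f|=O(KN^d)$ when $p>N$, gives (1.1) without its prefactor. In that regime (1.7) is weaker than (1.2) by the logarithm, and its interest lies outside that regime. We do not know whether the logarithm can be removed in the plus phase for $d\ge3$.

**Remark 1.2.** For odd $d$ and $f=(M-\mathbb EM)^d$, the two sides of (1.3) are comparable in every ferromagnet, because $|a^d-b^d|\ge2^{1-d}|a-b|^d$.

At zero field there is a shorter route to a bound of this type. The correlation inequality behind [16, Lemma 3.1], applied to $f^p$, bounds $\|f\|_p$ by $K\sum_{k\le d}\|M\|_{dp}^k$, where $M$ is sampled with couplings $|J_{ij}|$. That argument is unavailable for centered spins under a field or a boundary condition, since their moments have no fixed sign.

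## 2. Concentration for polynomials with bounded coefficients

In this section we prove Theorem 1 and (1.5), which are the simpler estimates. Throughout Sections 2 and 3, $\lesssim$ hides constants depending only on $L,\rho,d$.

We begin with the two-replica representation of Chayes, Machta and Redner [11]. It is closely related to the duplicated variables of Percus [20] and the disagreement percolation of van den Berg [7].

Let $\sigma,\sigma'$ be independent samples of an Ising model, and put $\tau=(\sigma+\sigma')/2$ and $q=(\sigma-\sigma')/2$. Independently *link* each pair $ij$ satisfying $J_{ij}q_iq_j>0$ with probability $1-e^{-4|J_{ij}|}$. Let $\mathcal C$ be the set of linked components of $\{i:q_i\neq0\}$. The joint weight of spins and links is
$$\prod_ie^{2h_i\tau_i}\prod_{i<j}e^{2J_{ij}\tau_i\tau_j}\prod_{ij\text{ unlinked}}e^{-2|J_{ij}|q_i^2q_j^2}\prod_{ij\text{ linked}}2\sinh(2|J_{ij}|)\,\mathbf 1\{J_{ij}q_iq_j>0\}.\tag{2.1}$$
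Negating $q$ on a cluster does not change this weight, so we have a swap coupling.

In a ferromagnet $q$ is constant on clusters. Hence $q=\sum_{\gamma\in\mathcal C}\varepsilon_\gamma\mathbf 1_\gamma$, where, given $\mathcal C$, the $\varepsilon_\gamma$ are independent uniform signs. In particular,
$$M-M'=2\sum_\gamma\varepsilon_\gamma|\gamma|,\qquad\operatorname{Cov}(\sigma_i,\sigma_j)=2\,\mathbb P(i,j\text{ lie in one cluster}).\tag{2.2}$$
Theorem 1 is therefore a special case of the following.

**Proposition 2.1.** *For any swap coupling, (1.3) holds with $M-M'$ replaced by $Z=2\sum_\gamma\varepsilon_\gamma|\gamma|$, where the $\varepsilon_\gamma$ are independent uniform signs.*

*Proof.* Assume $\mathbb Ef=0$. Put $X=\sigma-\sigma'$ and $\tilde X=2\sum_\gamma\varepsilon_\gamma\mathbf 1_\gamma$. For polynomials on $\mathbb R^N$, define $Ug(x)=\mathbb Eg(x+X)-g(x)$, and define $\tilde U$ in the same way from $\tilde X$. Both operators lower the degree.

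We first express $f$ through $X$. Let
$$P(x)=\mathbb Ef(x+\sigma)=\sum_{k=1}^d\frac{\langle A_k,x^{\otimes k}\rangle}{k!},\qquad g=\sum_{j\ge0}(-U)^jP.$$
Then $\mathbb Eg(x+\sigma-\sigma')=P(x)=\mathbb Ef(x+\sigma)$. The map $u\mapsto\mathbb Eu(\cdot+\sigma)$ preserves the top-degree part of a polynomial, so it is injective. It follows that $f(x)=\mathbb Eg(x-\sigma')$, and Jensen's inequality gives
$$\|f(\sigma)\|_p\le\|g(X)\|_p.$$

Let $u$ be a monomial. By swap invariance, $\mathbb E[u(X)\mid\mathcal C]=0$ unless every variable of $u$ lies in a cluster and $u$ has even degree in each cluster. In that case $|u(X)|=u(\tilde X)$, and otherwise $\mathbb E[u(\tilde X)\mid\mathcal C]=0$ as well. Thus $|\mathbb Eu(X)|\le\mathbb Eu(\tilde X)$.

Write $v\prec\tilde v$ if each coefficient of the polynomial $v$ is bounded in absolute value by the corresponding coefficient of $\tilde v$. By the monomial bound, $v\prec\tilde v$ implies $Uv\prec\tilde U\tilde v$. Since $p$ is even, it also implies $\|v(X)\|_p\le\|\tilde v(\tilde X)\|_p$.

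Put $s=\sum_ix_i$, so that $P\prec\sum_k|A_k|_\infty s^k/k!$. On polynomials in $s$, the operator $\tilde U$ acts by $\psi\mapsto\mathbb E\psi(s+Z)-\psi(s)$. Therefore
$$\|g(X)\|_p\le\sum_{k=1}^d|A_k|_\infty\|\psi_k(Z)\|_p,\qquad\psi_k=\sum_{j\ge0}\tilde U^j(s^k/k!).$$

Fix $k$ and let $z=\|Z\|_{kp}$. For $\psi=\sum_{j\le k}c_js^j/j!$ with $c_j\ge0$, set $[\psi]=\sum_jc_jz^j$. Then $\|\psi(Z)\|_p\le[\psi]$. As $Z$ is symmetric,
$$\tilde U\frac{s^j}{j!}=\sum_{2\le l\le j,\ l\text{ even}}\frac{\mathbb EZ^l}{l!}\,\frac{s^{j-l}}{(j-l)!}.$$
Hence $[\tilde U\psi]\le(\cosh1-1)[\psi]\le\frac23[\psi]$, which gives $[\psi_k]\le3z^k$. ∎

We will mostly use (1.4) through the next lemma. Write $w(B)=\sum_{i\in B}w_i$.

**Lemma 2.2.** *Assume (1.4). If $w_i\ge0$ and $0\le u(B)\le w(B)e^{|B|^\rho/L}$ for every nonempty set $B$, then*
$$\mathbb E\prod_{B\in\mathcal B}(1+u(B))\le\exp\Big(e\sum_iw_i\Big).$$

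*Proof.* Expand $\prod_B(1+w(B)e^{|B|^\rho/L})$ as a sum over the sets $S$ formed by choosing at most one site from each block. By (1.4), the term indexed by $S$ has expectation at most $\prod_{i\in S}(ew_i)$. Now sum over $S$. ∎

Exponential bounds are converted into moment bounds by the elementary implication
$$Y\ge0,\quad\mathbb Ee^{\lambda Y}\le e^a\quad\Longrightarrow\quad\|Y\|_r\le(a+r)/\lambda\qquad(\lambda>0,\ r\ge1).\tag{2.3}$$

**Proof of (1.5).** By Proposition 2.1, it suffices to show that $\|Z\|_p\lesssim\sqrt{pN}+p^{1/\rho}$ for even $p$. Given $\mathcal C$, the $p$-th moment of $Z/2$ counts the $p$-tuples of disagreement sites that visit each cluster an even number of times. Merging clusters increases this count. We may therefore replace $Z/2$ by $\sum_B\varepsilon_B|B|$, with fresh independent signs.

Let $s=(p+2L\log N)^{1/\rho}$, and put
$$Y_1=\sum_{|B|>s}|B|,\qquad Y_2=\sum_{|B|\le s}\varepsilon_B|B|.$$
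If $|B|>s$, then $e^{|B|^\rho/(2L)}\le e^{|B|^\rho/L}/N$. Since $x^\rho$ is subadditive, Lemma 2.2 with $w_i=1/N$ gives $\mathbb Ee^{Y_1^\rho/(2L)}\le e^e$. Thus $\|Y_1\|_p\lesssim p^{1/\rho}$.

If $b\le s$ and $0<\lambda\le s^{\rho-1}/(2L)$, then
$$\cosh(\lambda b)-1\le\lambda^2b^2e^{b^\rho/(2L)}\lesssim\lambda^2e^{b^\rho/L}.$$
Lemma 2.2 gives $\mathbb Ee^{\pm\lambda Y_2}\le e^{C\lambda^2N}$. Optimizing over $\lambda$ in (2.3) yields $\|Y_2\|_p\lesssim\sqrt{pN}+ps^{1-\rho}$. When $p\ge\log N$, the last term is $O(p^{1/\rho})$. Otherwise it is $O(\sqrt p\,(\log N)^{1/\rho-1/2})=O(\sqrt{pN})$. ∎

## 3. Concentration for general polynomials

For (1.6) and (1.7) we use a Poincaré-type inequality in which whole clusters are flipped. The main difficulty is that the clusters are correlated with the derivatives of $f$.

Write $\sigma_S=\prod_{i\in S}\sigma_i$ and $\partial_S=\prod_{i\in S}\partial_i$, and let $\sigma^\gamma$ be $\sigma$ flipped on $\gamma$. For multilinear $F$, Taylor's formula gives
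$$F(\sigma^\gamma)-F(\sigma)=\sum_{k\ge1}(-2)^kb_{\gamma,k},\qquad b_{\gamma,k}=\sum_{S\subset\gamma,\,|S|=k}\sigma_S\,\partial_SF(\sigma).\tag{3.1}$$
Let $(\delta_\gamma)$ be fresh independent uniform signs, and put $T_k=\sum_\gamma\delta_\gamma b_{\gamma,k}$. The next lemma applies Pisier's argument for the cube [21] to the cluster signs.

**Lemma 3.1.** *Let $F$ be multilinear of degree at most $d$, with coefficients in a normed space $\mathbb X$. For any swap coupling and any $r\ge1$,*
$$\|F-\mathbb EF\|_{L^r(\mathbb X)}\le C_d\sum_{k=1}^d\|T_k\|_{L^r(\mathbb X)}.$$

*Proof.* Given $(\sigma,\mathcal C)$, let $g(\varepsilon)$ be the value of $F$ after the spins in each cluster $\gamma$ are multiplied by $\varepsilon_\gamma\in\{\pm1\}$. Write $g$ in multilinear form, with homogeneous parts $g_0,\dots,g_d$. Let $\zeta,\zeta'$ be independent uniform sign vectors. By swap invariance, $F(\sigma)-F(\sigma')$ has the law of $g(\zeta)-g(-\zeta)$. By Jensen's inequality, it therefore suffices to bound $g_k(\zeta)$ for $k\ge1$.

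Fix $\theta\in(0,1)$. Independently for each $\gamma$, let $(\varepsilon_\gamma,\delta_\gamma)$ equal $(\zeta_\gamma,\zeta'_\gamma)$ with probability $\theta$, and $(\zeta'_\gamma,\zeta_\gamma)$ otherwise. Then $\varepsilon,\delta$ are independent uniform sign vectors, and
$$\mathbb E\Big[\sum_\gamma\delta_\gamma\partial_\gamma g(\varepsilon)\,\Big|\,\sigma,\mathcal C,\zeta\Big]=(1-\theta)\sum_{k=1}^dk\theta^{k-1}g_k(\zeta).$$
Take $d$ distinct values of $\theta$ and invert the Vandermonde matrix. This bounds the norm of each $g_k(\zeta)$ by $C_d$ times the norm of $\sum_\gamma\delta_\gamma\partial_\gamma g(\varepsilon)$. By swap invariance, that sum has the law of $\frac12\sum_\gamma\delta_\gamma(F(\sigma)-F(\sigma^\gamma))$. Now apply (3.1). ∎

For real-valued $F$ and fixed $k$, set $y_i^2=\sum_{S\ni i,\,|S|=k}(\partial_SF)^2$. By Cauchy–Schwarz,
$$b_{\gamma,k}^2\le|\gamma|^k\sum_{i\in\gamma}y_i^2,\qquad\sum_iy_i^2\le|\nabla^kF|_2^2.\tag{3.2}$$

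**Lemma 3.2.** *Under (1.4), for even $p$ one has $\|T_k\|_p\lesssim p^{k/(2\rho)}\big(\sum_i\|y_i\|_{2p}^2\big)^{1/2}$.*

*Proof.* Let $p=2n$, and let $\mathbf m=(m_\gamma)$ range over nonnegative integer vectors with sum $n$. Using $(2n)!\le4^nn!^2$ and $(2m)!\ge m!^2$, we get
$$\mathbb E_\delta T_k^{2n}=\sum_{\mathbf m}\frac{(2n)!}{\prod_\gamma(2m_\gamma)!}\prod_\gamma b_{\gamma,k}^{2m_\gamma}\le4^n\sum_{\mathbf m}\binom n{\mathbf m}^2\prod_\gamma|\gamma|^{km_\gamma}\Big(\sum_{i\in\gamma}y_i^2\Big)^{m_\gamma}.$$
By the multinomial theorem, $\binom n{\mathbf m}\prod_\gamma|\gamma|^{km_\gamma}\le(\sum_{\gamma:m_\gamma>0}|\gamma|)^{kn}$. The remaining multinomial coefficient counts orderings, so
$$\mathbb E_\delta T_k^{2n}\le4^n\sum_{i_1,\dots,i_n}y_{i_1}^2\cdots y_{i_n}^2\,R_{\mathbf i}^{kn},$$
where $R_{\mathbf i}$ is the total size of the clusters meeting $\{i_1,\dots,i_n\}$.

The indices in this sum are deterministic, so (1.4) and (2.3) give $\|R_{\mathbf i}\|_{2kn}\lesssim n^{1/\rho}$. By Hölder's inequality, each summand has expectation at most $\|R_{\mathbf i}\|_{2kn}^{kn}\prod_l\|y_{i_l}\|_{4n}^2$. Summing completes the proof. ∎

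**Proof of (1.6).** We induct on $d$, the case $d=0$ being trivial. We may assume that $p$ is even. For $k\ge1$, the induction hypothesis applied to each $\partial_Sf$ gives
$$\Big(\sum_{|S|=k}\|\partial_Sf\|_{2p}^2\Big)^{1/2}\lesssim\sum_{j=k}^dp^{(j-k)/(2\rho)}|A_j|_2.\tag{3.3}$$
Also $\sum_i\|y_i\|_{2p}^2\le k\sum_{|S|=k}\|\partial_Sf\|_{2p}^2$. Lemmas 3.1 and 3.2 now give (1.6). ∎

For (1.7) we must separate out the unusually large blocks without paying a factor $\log N$. We do so by letting the threshold depend on the importance of a site.

Given a probability vector $w$, relabel the sites so that $w_1\ge w_2\ge\cdots$, and put $s_m=(4L\log(m+1))^{1/\rho}$. Call a block $B$ *large* if $|B|>s_{\min B}$. Let $\mathcal L$ be the union of the large blocks, and define
$$W_{m,s}=\sum_{B\text{ not large}}|B|^{2d}\,w(B)\,\mathbf 1\{\min B>m,\ |B|>s\}.$$
A block that is not large and has $|B|>s_m$ automatically satisfies $\min B>m$.

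**Lemma 3.3.** *Under (1.4), for all $r\ge1$, $m\ge2$ and $s\ge0$,*
$$\big\||\mathcal L|\big\|_r\lesssim r^{1/\rho},\qquad\|W_{m,s}\|_r\lesssim e^{-s^\rho/(2L)}+\frac{r\,s_m^{2d+1}}m.$$

*Proof.* A large block satisfies $e^{|B|^\rho/(2L)}\le(1+\min B)^{-2}e^{|B|^\rho/L}$. Lemma 2.2 with weights $(1+i)^{-2}$ gives $\mathbb Ee^{|\mathcal L|^\rho/(2L)}\le e^e$, and the first bound follows.

Since $w_j\le1/j$, a summand of $W_{m,s}$ with $\min B=j>m$ is at most $s_j^{2d+1}/j\le\kappa$, where $\kappa=Cs_m^{2d+1}/m$. We have $e^x-1\le2x$ on $[0,1]$, and $b^{2d}\lesssim e^{-s^\rho/(2L)}e^{b^\rho/L}$ for $b>s$. Lemma 2.2 therefore gives
$$\mathbb Ee^{W_{m,s}/\kappa}\le\exp\big(C\kappa^{-1}e^{-s^\rho/(2L)}\big).$$
Now apply (2.3). ∎

Let $G_1,G_2,\dots$ be standard Gaussian vectors in $\mathbb R^N$, independent of each other and of everything else. Latała's theorem [18] states that for every $k$-tensor $A$ and $V\ge2$,
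$$\|\langle A,G_1\otimes\dots\otimes G_k\rangle\|_V\asymp_k\sum_{\mathcal I}V^{|\mathcal I|/2}\|A\|_{\mathcal I}.\tag{3.4}$$
As in Adamczak and Wolff [3], we test derivatives against Gaussian vectors. Here the spins and the Gaussians are measured in different moments.

**Proof of (1.7).** Fix $p\ge3$, and set
$$V=2^{d+1}\lceil p^{1/\rho}\rceil,\qquad m=\lceil V^{6+4d/\rho}\rceil,\qquad s=s_m\asymp(\log p)^{1/\rho},\qquad H=\sum_{k=1}^d|A_k|_2.$$
Let $F_0=f$ and $F_j=\langle\nabla^jf(\sigma),G_1\otimes\dots\otimes G_j\rangle$. Write $\|\cdot\|_{r,V}$ for the $L^r$ norm of the $L^V(G)$ norm. We claim that for $0\le j<d$ and $r=2^jp$,
$$\|F_j-\mathbb E_\pi F_j\|_{r,V}\lesssim H+\sum_{k=1}^{d-j}s^{k/2}\|F_{j+k}\|_{2r,V}.\tag{3.5}$$

Apply Lemma 3.1 to $F=F_j$ with $\mathbb X=L^V(G)$, and fix $1\le k\le d-j$. Define $y_i$ as in (3.2), and let $v_i=\|y_i\|_{2V}$, the norm being over both $\sigma$ and $G$. By (3.4),
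$$\|\partial_SF_j\|_{L^{2V}(G)}\lesssim V^{j/2}|\nabla^j\partial_Sf|_2.$$
Minkowski's inequality and (3.3) then give $|v|_2\lesssim V^{d/(2\rho)}H$. We may assume $v\neq0$, and we apply Lemma 3.3 with $w_i=v_i^2/|v|_2^2$.

The lower bound in (3.4), applied conditionally to the tensor $\nabla^kF_j$, shows that for each $\sigma$,
$$\Big\|\sqrt V\,|\nabla^kF_j|_2+V^{k/2}\|\nabla^kF_j\|_{\rm op}\Big\|_{L^V(G)}\lesssim\|F_{j+k}\|_{L^V(G)}.\tag{3.6}$$
We split $T_k$ into three parts, according to the block containing each cluster.

*Large blocks.* Since $b_{\gamma,k}=\langle\nabla^kF_j,(\sigma\mathbf 1_\gamma)^{\otimes k}\rangle/k!$, we have
$$\sum_{\gamma\subset\mathcal L}|b_{\gamma,k}|\le|\mathcal L|^{k/2}\|\nabla^kF_j\|_{\rm op}.$$
For $k=1$ this is Cauchy–Schwarz, and for $k\ge2$ it follows from $\sum_{\gamma\subset\mathcal L}|\gamma|^{k/2}\le|\mathcal L|^{k/2}$. By Hölder's inequality, Lemma 3.3 and (3.6), this part has norm $\lesssim\|F_{j+k}\|_{2r,V}$.

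*Other blocks of size at most $s$.* By Khintchine's inequality and (3.2), the $L^V(\delta)$ norm of this part is at most $\sqrt V\,s^{k/2}|\nabla^kF_j|_2$. Since $r\le V$, (3.6) bounds its contribution by $Cs^{k/2}\|F_{j+k}\|_{r,V}$.

*The remaining blocks.* Let $\Xi=\sum_{i:v_i>0}w_i(y_i/v_i)^4$, so that $\|\Xi\|_{V/2}\le1$. By (3.2) and Cauchy–Schwarz, the sum of $b_{\gamma,k}^2$ over the remaining clusters is at most $|v|_2^2(W_{m,s}\Xi)^{1/2}$. By the Khintchine and Hölder inequalities, the $L^V$ norm of this part over all the randomness is at most
$$\sqrt V\,|v|_2\,\|W_{m,s}\|_{V/2}^{1/4}\lesssim V^{1/2+d/(2\rho)}\big(Vm^{-1/2}\big)^{1/4}H\le H.$$
This proves (3.5).

Now iterate (3.5). We have $\mathbb E_\pi F_j=\langle A_j,G_1\otimes\dots\otimes G_j\rangle$, and $F_d$ does not depend on $\sigma$. Using (3.4), we obtain
$$\|f-\mathbb Ef\|_p\lesssim s^{d/2}\sum_{k,\mathcal I}V^{|\mathcal I|/2}\|A_k\|_{\mathcal I}\lesssim\sum_{k,\mathcal I}(p\log^dp)^{|\mathcal I|/(2\rho)}\|A_k\|_{\mathcal I}.$$
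Take $p=c\,\eta^\rho/\log^d(e+\eta)$ with $c$ small. Since $\|A_k\|_{\mathcal I}\le t\eta^{-|\mathcal I|/2}$, we get $\|f-\mathbb Ef\|_p\le t/e$, and Markov's inequality gives (1.7). If this $p$ is less than $3$, then (1.7) is trivial. ∎

**Proof of (1.7) without the logarithm, for $d=2$ and $\rho<1$.** Write $A=A_2$, and repeat the step $j=0$ above. For the blocks of size at most $s$, use Khintchine's inequality in $L^p(\delta)$. Since $\rho<1$, we have $\sqrt p\,s^{k/2}\lesssim\sqrt V$, and so
$$\|f-\mathbb Ef\|_p\lesssim\sqrt V\,\big\||\nabla f|_2\big\|_{2p}+\sqrt V\,H+V\|A\|_{\rm op}.$$
Here $\nabla f=A_1+A(\sigma-\mathbb E\sigma)$. Put $x_\gamma=A(\sigma\mathbf 1_\gamma)$. Then $A(\sigma-\sigma')$ has the law of $2\sum_\gamma\delta_\gamma x_\gamma$. By the Jensen and Markov inequalities, it suffices to prove
$$\Big\|\,\Big|\sum_\gamma\delta_\gamma x_\gamma\Big|_2\Big\|_{2p}\lesssim|A|_2+\sqrt V\,\|A\|_{\rm op}.\tag{3.7}$$

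Apply Lemma 3.3 with $w_i=|Ae_i|_2^2/|A|_2^2$. Let $m_1=\lceil p^{(1+1/\rho)/2}\rceil$ and $m_2=\lceil p^3\rceil$. The blocks that are large or have $\min B\le m_1$ cover at most $|\mathcal L|+m_1s_{m_1}$ sites. This number has $L^p$ norm $O(V)$, so these blocks contribute $O(\sqrt V\|A\|_{\rm op})$ to (3.7).

For the other clusters, $|x_\gamma|_2^2\le|\gamma|\,w(\gamma)|A|_2^2$ gives
$$\Sigma_1:=\sum_\gamma|x_\gamma|_2^2\le|A|_2^2\,W_{m_1,0},\qquad\Sigma_2:=\sup_{|u|_2=1}\sum_\gamma\langle u,x_\gamma\rangle^2\le s_{m_2}\|A\|_{\rm op}^2+|A|_2^2\,W_{m_2,s_{m_2}}.$$
By Talagrand's concentration inequality for Rademacher sums [19, Theorem 4.7], their sum has $L^{2p}(\delta)$ norm $\lesssim\sqrt{\Sigma_1}+\sqrt{p\,\Sigma_2}$. Lemma 3.3 gives $\|W_{m_1,0}\|_p\lesssim1$ and $\|W_{m_2,s_{m_2}}\|_p\lesssim1/p$. As $ps_{m_2}\lesssim V$, (3.7) follows. ∎

## 4. An application to Dobrushin's regime

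We now prove the last assertion of Theorem 2, using the coupling (2.1) with $\mathcal B=\mathcal C$. The argument is a moment recursion in the spirit of the tree-graph bounds of Aizenman and Newman [4].

**Proof of swappability.** Let $\gamma_i$ be the cluster of $i$, taken to be empty if $q_i=0$. Let $\mathcal F$ be the family of measures obtained by restricting the weight (2.1) to a subset of the sites and multiplying it by $\prod_k\lambda_k^{q_k^2}$, where $\lambda_k\in[0,1]$ and $0^0=1$. Every $\mu\in\mathcal F$ is invariant under $q\mapsto-q$ and has two further properties.

(a) $\mu(q_j\ne0)\le\frac12$. Indeed, $\lambda^{q_k^2}=\frac{1+\lambda}2+\frac{1-\lambda}2\sigma_k\sigma_k'$. Expanding the product writes $\mu(\sigma_j\sigma_j')$ as a nonnegative combination of squares.

(b) Given $\gamma_i$, the law outside $\gamma_i$ belongs to $\mathcal F$. Indeed, $\tau=0$ on $\gamma_i$, and an unlinked pair $kl$ with $k\in\gamma_i$ and $l\notin\gamma_i$ contributes $e^{-2|J_{kl}|q_l^2}$. The case $\gamma_i=\emptyset$ amounts to setting $\lambda_i=0$.

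Let $m_n$ be the supremum of $\mu(|\gamma_i|^n\mid q_i\ne0)$ over $\mu\in\mathcal F$ and $i$. It is at most $N^n$. Fix $\mu$ and $j\ne i$, and condition on $q_i\neq0$. Let $S\subset\gamma_i$ be the cluster of $i$ after the site $j$ is deleted. Condition also on $S$ and the configuration inside it, and put
$$a=\sum_{k\in S}|J_{jk}|,\qquad b=\sum_{k\in S}J_{jk}q_k.$$

If the pairs between $j$ and $S$ are omitted, then, as in (b), the law outside $S$ is some $\nu\in\mathcal F$. The omitted pairs have total weight $e^{2bq_j}$, of which $e^{-2aq_j^2}$ comes from having no link. Let $\theta=\nu(q_j\ne0)\le\frac12$. By the symmetry of $\nu$, the conditional probability that $j\in\gamma_i$ is
$$\frac{\theta(\cosh2b-e^{-2a})}{1-\theta+\theta\cosh2b}\le\frac{\cosh2a-e^{-2a}}{1+\cosh2a}=\tanh a\le\sum_{k\in S}\tanh|J_{jk}|.$$
By the same symmetry, given $j\in\gamma_i$, the set $\gamma_i\setminus S$ has the law of $\gamma_j$ under $\nu(\cdot\mid q_j\neq0)$.

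Expand $|\gamma_i|^n=(|S|+|\gamma_i\setminus S|)^n$ and use $S\subset\gamma_i$. This gives
$$\mu\big(\mathbf 1\{j\in\gamma_i\}|\gamma_i|^n\,\big|\,q_i\ne0\big)\le\sum_{l=0}^n\binom nlm_{n-l}\;\mu\Big(|\gamma_i|^l\sum_{k\in\gamma_i}\tanh|J_{jk}|\,\Big|\,q_i\ne0\Big).$$
Summing over $j\ne i$ and adding the term $j=i$, we find
$$m_{n+1}\le m_n+(1-\alpha)\sum_{l=0}^n\binom nlm_{n-l}\,m_{l+1}.$$

Put $u_n=m_n/n!$. The case $n=0$ gives $1\le u_1\le1/\alpha$. For $n\ge1$, move the term $l=n$ to the left and symmetrize the remaining sum:
$$\alpha u_{n+1}\le\frac{u_n}{n+1}+\frac12\sum_{l=1}^nu_lu_{n+1-l}\le\sum_{l=1}^nu_lu_{n+1-l}.$$
Comparison with the Catalan recursion yields $u_n\le(4/\alpha^2)^n$. Hence $\mu(e^{\alpha^2|\gamma_i|/8})\le2$ for every $\mu\in\mathcal F$. Revealing the clusters of the given sites one at a time and using (b), we obtain (1.4) with $L=8/\alpha^2$ and $\rho=1$. ∎

## 5. An application to the plus phase

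In this section $\beta>\beta_c$ and $\rho=(D-1)/D$, and constants may depend on $\beta,D,d$. Distances and diameters are in $\ell^\infty$, and $\Lambda_n=[-n,n]^D\cap\mathbb Z^D$.

Let $\omega$ have the infinite-volume FK–Ising law $\phi$, and let $(\zeta_i)$ be independent uniform signs. The Edwards–Sokal coupling produces the plus phase as follows. Infinite $\omega$-components receive the spin $+1$. Each finite component receives the value of $\zeta$ at its lexicographically first site.

We use three known facts.

* **(F1)** $0\le\operatorname{Cov}(\sigma_i,\sigma_j)\le Ce^{-c|i-j|}$.
* **(F2)** If the event $E$ depends on edges in $\Lambda_n$ and $E'$ on edges outside $\Lambda_{2n}$, then $|\phi(E\cap E')-\phi(E)\phi(E')|\le Ce^{-cn}\phi(E')$.
* **(F3)** With probability at least $1-Ce^{-cn}$, the restriction of $\omega$ to $\Lambda_n$ has a component that touches all faces and contains every open path in $\Lambda_n$ of diameter at least $n$.

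For $D\ge3$, (F1) and (F2) are due to Duminil-Copin, Goswami and Raoufi [15, Theorem 1.1 and Corollary 1.4]. Fact (F3) is due to Pisztora [22] and Bodineau [8]; see [15, (3.1)]. For $D=2$, all three are classical consequences of exponential decay in the dual model; see [5, 12].

Apply (F3) to all translates of $\Lambda_n$ centered in $\Lambda_{4n}$. The crossing components of neighboring translates intersect. Hence, with probability tending to $1$,
$$\text{all open paths in }\Lambda_{4n}\text{ of diameter at least }n\text{ are connected within }\Lambda_{5n}.\tag{5.1}$$

**Proposition 5.1.** *Every finite marginal of the plus phase is $(L,\rho)$-swappable, with $L=L(\beta,D)$.*

*Proof.* Build $\sigma,\sigma'$ from independent pairs $(\omega,\zeta)$ and $(\omega',\zeta')$. Let $(\xi_e)$ be independent Bernoulli$(1-e^{-4\beta})$ variables. Link an edge $e=ij$ if $\xi_e=1$ and $q_i=q_j\ne0$.

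This is the weak limit of (2.1) in boxes with plus boundary conditions. By (2.2) and (F1),
$$\mathbb P(j\in\gamma_i)\le Ce^{-c|i-j|}.\tag{5.2}$$
So all clusters are finite. The event that the clusters meeting $\Lambda$ are prescribed finite sets is local, and therefore swap invariance passes to the limit. The traces of the clusters on $\Lambda$ thus give a swap coupling. It suffices to construct blocks in $\mathbb Z^D$ satisfying (1.4), which we do by a coarse-graining of Pisztora's type.

*Good sites.* Fix a large $n$. Obtain $\sigma^\pm$ from $\sigma$ by giving the spin $\pm1$ to every $\omega$-component of diameter at least $n$, and define $\sigma'^\pm$ likewise. For $x\in\mathbb Z^D$, let $Q_x=nx+[0,n)^D$ and $\Lambda_r(x)=nx+\Lambda_r$. Call $x$ *good* if both of the following hold, and *bad* otherwise.

1. For each of $\omega$ and $\omega'$, the box $Q_x$ meets a component of diameter at least $n$, and the translate of (5.1) by $nx$ holds.
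2. Neither $(\sigma^+,\sigma'^+,\xi)$ nor $(\sigma^-,\sigma'^-,\xi)$ has a linked path from $Q_x$ to $\partial\Lambda_{3n}(x)$.

This event depends only on the variables in $\Lambda_{5n}(x)$. Under condition 1, exactly one $\omega$-component $K_x$ of diameter at least $n$ meets $\Lambda_{3n}(x)$. Define $K_x'$ similarly. If both are infinite, then
$$(\sigma,\sigma')=(\sigma^+,\sigma'^+)\quad\text{on }\Lambda_{3n}(x).\tag{5.3}$$

With probability tending to $1$ as $n\to\infty$, condition 1 holds and $Q_x$ meets infinite components of both $\omega$ and $\omega'$. By (5.2) and (5.3), the plus half of condition 2 then also has probability tending to $1$. So does the minus half, since $(\sigma^-,\sigma'^-)$ has the law of $(-\sigma^+,-\sigma'^+)$.

By (F2), the probability that $x$ is bad remains uniformly small given all the variables outside $\Lambda_{10n}(x)$. Any finite $\Gamma\subset\mathbb Z^D$ has at least $|\Gamma|/20^D$ points in one residue class modulo $20$. Therefore, for any $\epsilon>0$, we can fix $n$ such that
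$$\mathbb P(\text{every site of }\Gamma\text{ is bad})\le\epsilon^{|\Gamma|}\qquad\text{for all finite }\Gamma.\tag{5.4}$$

If $x,y$ are good neighbors, then $K_x=K_y$ and $K'_x=K'_y$. Let $\mathcal G$ be the union of the infinite connected components of good sites. For $x\in\mathcal G$, both $K_x$ and $K_x'$ are infinite, so (5.3) holds. By condition 2, every cluster meeting such a $Q_x$ has at most $(7n)^D$ sites.

*Contours.* Call two sites $*$-adjacent if their distance is $1$. For a finite $*$-connected set $\Gamma$, let its *hull* $\hat\Gamma$ be the complement of the infinite nearest-neighbor component of $\mathbb Z^D\setminus\Gamma$. Every axis-parallel ray from a point of $\hat\Gamma$ meets $\Gamma$. This has two consequences:

* $|\hat\Gamma|^\rho\le|\Gamma|$, by the Loomis–Whitney inequality.
* At most $a^m$ such sets $\Gamma$ of size $m$ have a given point in their hull, where $a=a(D)$.

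Take $\epsilon=1/(2ea)$ in (5.4). Almost surely, all bad $*$-components are finite, and each site lies in finitely many of their hulls.

Each of two distinct bad $*$-components lies in a single component of the complement of the other. Their hulls are therefore either nested, or disjoint and non-adjacent. Moreover, every site outside $\mathcal G$ lies in one of these hulls. This is clear for a bad site. For a good site, the exterior boundary of its finite good component is bad and $*$-connected [23].

It follows that every cluster with more than $(7n)^D$ sites lies in $\bigcup_{x\in\hat\Gamma}Q_x$ for a single maximal hull $\hat\Gamma$. Merge all such clusters belonging to the same maximal hull into one block $B$, so that $|B|^\rho\le n^{D-1}|\Gamma|$. Let every other cluster be its own block.

Given a finite set $S$, let $X$ be the sum of $|\Gamma|$ over the maximal hulls containing some $x$ with $Q_x\cap S\ne\emptyset$. These sets $\Gamma$ are disjoint and can be assigned to distinct points of $S$. Summing (5.4) over all the possibilities gives
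$$\mathbb Ee^X\le\Big(\sum_{m\ge0}(ea\epsilon)^m\Big)^{|S|}=2^{|S|}.$$
Since $\sum_{B\cap S\ne\emptyset}|B|^\rho\le(7n)^{D-1}(|S|+X)$, we obtain (1.4) with $L=2(7n)^{D-1}$. ∎

To apply (1.5), we need to control the mean derivatives. Let $\mathcal P_d$ be the set of polynomials $\sum_{S\subset\Lambda,\,|S|\le d}a_S\prod_{i\in S}\bar\sigma_i$ with $|a_S|\le N^{(d-|S|)/2}$. Note that $\partial_S\mathcal P_d\subset\mathcal P_{d-|S|}$.

**Lemma 5.2.** *Every $g\in\mathcal P_d$ satisfies $\|g\|_2\lesssim N^{d/2}$.*

*Proof.* We induct on $d$, the case $d=0$ being trivial. By the induction hypothesis, $|\mathbb E\nabla^kg|_\infty\lesssim N^{(d-k)/2}$ for $k\ge1$. Hence $\operatorname{Var}(g)\lesssim N^d$ by (1.5).

For the mean, write $g=a_\emptyset+\sum_i\bar\sigma_ig_i$ with $g_i\in\mathcal P_{d-1}$. Swapping the cluster of $i$ shows that
$$\mathbb E[\bar\sigma_ig_i]=2\,\mathbb E[q_ig_i(\sigma)]=\mathbb E\big[q_i\big(g_i(\sigma)-g_i(\sigma^{\gamma_i})\big)\big].$$
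By (3.1), Cauchy–Schwarz, (5.2) and the induction hypothesis,
$$|\mathbb E[\bar\sigma_ig_i]|\le\sum_{1\le|S|\le d-1}2^{|S|}\,\mathbb P(S\subset\gamma_i)^{1/2}\,\|\partial_Sg_i\|_2\lesssim N^{(d-2)/2}.$$
Summing over $i$ completes the proof. ∎

**Proof of (1.8)–(1.10).** Each power of $\bar\sigma_i$ is an affine function of $\bar\sigma_i$ with bounded coefficients. When $f$ is reduced to multilinear form, a monomial contributes to $a_S$ only if it contains every variable of $S$ and each of its other variables appears at least twice. There are $O(N^{(d-|S|)/2})$ such monomials, so $f\in CK\mathcal P_d$.

Lemma 5.2 gives $|A_k|_\infty\lesssim KN^{(d-k)/2}$. By (1.5),
$$\|f-\mathbb Ef\|_p\lesssim K\big(\sqrt{pN}+p^{1/\rho}\big)^d.$$
The case $p=2$ is the variance bound. Markov's inequality with $p=c\min\{r^{2/d},(r^{1/d}\sqrt N)^\rho\}$ gives (1.8), which is trivial if this $p$ is less than $2$.

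For (1.9), condition on the spins of one parity. The remaining spins are then independent, with variances bounded below. Under a product measure, orthogonal expansion shows that a polynomial of degree $d$ satisfies
$$\sum_i\operatorname{Var}(\sigma_i)\,\mathbb E(\partial_if)^2\le d\operatorname{Var}(f).$$
Averaging over the conditioning and adding the two parities gives $\mathbb E|\nabla f|_2^2\lesssim\operatorname{Var}(f)$. Iterating,
$$|A_k|_2^2\le\mathbb E|\nabla^kf|_2^2\lesssim\operatorname{Var}(f),\tag{5.5}$$
and (1.9) follows from (1.6).

Finally, (1.10) is the quadratic case of Theorem 2, with $A_1=0$ and $A_2=2A$. ∎

**Proof of optimality in Theorem 3.** Let $\Lambda$ be a cube, $\bar M=\sum_{i\in\Lambda}\bar\sigma_i$ and $m^*=\mathbb E\sigma_0>0$. We claim that for a large constant $C_0$ and $C_0\sqrt N\le u\le N/C_0$,
$$\mathbb P(|\bar M|\ge u)\ge\tfrac14\exp\big(-C\min\{u^2/N,\,u^\rho\}\big).\tag{5.6}$$
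This is a standard change of measure. Suppose that under $\mathbb Q$ the variable $\bar M$ has variance $O(N)$ and a mean of absolute value at least $2u$. Then $\mathbb Q(|\bar M|\ge u)\ge\frac12$, and Cauchy–Schwarz gives $\mathbb P(|\bar M|\ge u)\ge1/\big(4\,\mathbb E(d\mathbb Q/d\mathbb P)^2\big)$. We use two choices of $\mathbb Q$.

* Flip all spins in a subcube of volume between $u/m^*$ and $Cu$. The mean becomes at most $-2u$, the variance is $O(N)$ by (F1), and the density is at most $e^{Cu^\rho}$.
* Given the odd spins, raise the conditional mean of every even spin in $\Lambda$ by the same amount, for a total of $2u$. The variance is at most $\operatorname{Var}(\bar M)+N$, and the density has second moment at most $(1+Cu^2/N^2)^N$.

This proves (5.6).

For $f=\bar M^d/d!$, Lemma 5.2 gives $\|f\|_2\lesssim N^{d/2}$. Taking $u=C_1r^{1/d}\sqrt N$ with $C_1$ large therefore reverses (1.8). At $r\asymp N^{d/2}$, this gives a deviation $t\asymp N^d$ with probability at least $e^{-CN^\rho}$.

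By (5.5), $\|A_k\|_{\mathcal I}\le|A_k|_2\lesssim N^{d/2}$, so $\eta_f(t)\gtrsim N$. Hence $\rho$ cannot be increased in (1.7). The same example applies to (1.10), since $\sum_{i\neq j}\bar\sigma_i\bar\sigma_j=\bar M^2+O(N)$. Finally, for $p=N^\rho$,
$$\|f-\mathbb Ef\|_p\gtrsim N^d\gtrsim p^{d/(2\rho)}\sqrt{\operatorname{Var}(f)},$$
so the exponent in (1.9) is optimal as well. ∎
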